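# The Limits of Out-of-Distribution Generalization via Simplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Wang, Tang and Jin (2025) propose that a model generalizes out of distribution (OOD) when it is the simplest fit to the source domain. They motivate this with a two-layer ReLU network whose simplicity is its squared weight norm, and they prove rates close to $1/n$ under a regularity condition. We determine how much of this guarantee survives in that network.

With at least two inputs and two outputs, almost none does. For all but an exponentially small fraction of random source domains with $m$ points, there are a target point and a true model for which the simplicity principle holds exactly, yet the local minimax target risk from $n$ samples is at least of order $n^{-2^{-\Omega(m)}}$. Regularized maximum likelihood always attains $n^{-2^{-O(m)}}$, so the worst-case exponent is $2^{-\Theta(m)}$. For the architecture of their experiment, with three inputs, 128 hidden units and three outputs, the exponent can be smaller than $10^{-4}$. For wide networks with one output it is at least $1/2$.

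## 1 Introduction

A network trained on a limited source domain has many ways to fit its data, and these ways disagree on unseen inputs. Ge et al. (2025) suggest that the correct one is singled out by being simplest. Their evidence is an experiment with a two-layer ReLU network from $\mathbb R^3$ to $\mathbb R^3$, in which the model that extrapolates correctly has the smallest weight norm.

Their theory treats smooth parametric models. It assumes that a source-optimal model whose complexity exceeds that of the truth by $\Delta$ lies within distance $\Delta^\tau$ of the truth, for some $\tau\ge9$. The regularized maximum likelihood estimator (MLE) then has target risk $\tilde O(n^{-1+2/(3\tau)})$. They end by proposing an extension to equivalence classes of parameters, which any application to networks would need.

We ask what rate the simplicity principle delivers for the network that motivated it. There is reason to hope for a good one: at large width, norm minimization is a convex problem, and the source points can be in general position. We show that the rate can nevertheless be extremely slow, for every estimator.

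**Our contributions.**

1. **A lower bound on typical source domains.** Draw $m$ source points from any density that is bounded below on some ball. With probability $1-e^{-\Omega(m)}$, some true model and target point satisfy the simplicity principle and have local minimax risk at least of order $n^{-2^{-\Omega(m)}}$ (Theorem 1). The target can be placed in any prescribed open set.

2. **An explicit example.** With $6k+3$ source points and width $8k+4$, the lower bound is $n^{-2/(2^k-1)}$. With two outputs and somewhat larger width, the regularized MLE can be slow at one fixed truth, for all small regularization parameters simultaneously (Theorem 2).

3. **Sharpness.** The exponent is never below $2^{-O(\min\{m,W\})}$, where $W$ is the width. With one output and $W\ge m+2$ it is at least $1/2$ (Theorem 3). These upper bounds use known error-bound techniques; the lower bounds are our main contribution.

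### 1.1 Related Work

**OOD generalization under covariate shift.** When the source identifies the parameter, the MLE is minimax optimal at rate $1/n$ (Ge et al., 2023). Ge et al. (2025), the closest work to ours, replace identifiability by simplicity. Yoshida and Yoshida (2023) also use a penalty to select among unidentified parameters, and Aaronson et al. (2026) derive OOD guarantees from sparsity. We know of no earlier lower bound of the present kind for minimum-norm networks.

**Minimum-norm ReLU networks.** Weight decay gives a constrained group lasso for one output (Pilanci and Ergen, 2020) and a copositive program for several (Sahiner et al., 2021). For one output, Mishkin and Pilanci (2023) show that the optimal set is polyhedral and prove sensitivity results under constraint qualifications. Kim et al. (2024) describe optimal sets for several outputs. Nakhleh et al. (2024) show that for one input and unpenalized biases, several outputs make the solution generically unique. Our Lemma A.1 is a dual certificate of the type used in this literature. Bertschinger et al. (2023) encode polynomial equations in networks with two inputs and two outputs. Their encoding restricts the width, whereas our lower bound holds at every large width.

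**Error bounds.** Repeated squaring produces exponentially small Hölder exponents in convex quadratic and semidefinite systems (Wang and Pang, 1994; Sturm, 2000). We take this mechanism from those works. What is new is that ReLU networks realize it on typical inputs, between models that each satisfy the simplicity principle. For the group lasso the exponent does not deteriorate (Zhou and So, 2017; Fadili et al., 2023), and our single-output bound adapts that fact.

## 2 Preliminaries

Write $\tilde x=(x,1)$. A network with $p$ inputs, $q$ outputs and width $W$ is
$$f_\beta(x)=b+\sum_{j=1}^W a_j\langle w_j,\tilde x\rangle_+,\qquad b,a_j\in\mathbb R^q,\quad w_j\in\mathbb R^{p+1}.$$
Its complexity is $R(\beta)=\|b\|^2+\sum_j(\|a_j\|^2+\|w_j\|^2)$, the measure used in the experiment of Ge et al. (2025).

The source and target covariates are uniform on finite sets $S$ and $T$, with $|S|=m$. We write $\|\cdot\|_S$ and $\|\cdot\|_T$ for the corresponding $L^2$ norms. Under the parameter $\beta$, the response is $y\sim N(f_\beta(x),I_q)$ in both domains. The target excess risk of a predictor $\hat f$ is therefore
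$$\mathcal E_\beta(\hat f)=\tfrac12\|\hat f-f_\beta\|_T^2.$$
Given $n$ independent source samples, let $\ell_n(\beta)=\frac1{2n}\sum_i\|y_i-f_\beta(x_i)\|^2$. A regularized MLE $\hat\beta_\lambda$ is any global minimizer of $\ell_n+\lambda R$.

## 3 A Simplified Setting

The following example shows the mechanism; it is not used in the proofs. Suppose that we observe $(u,\theta)$ and want $\epsilon_1$, knowing that $\epsilon_1\ge0$ and
$$\epsilon_1^2\le\epsilon_2,\quad\dots,\quad\epsilon_{k-1}^2\le\epsilon_k,\qquad \epsilon_k^2+\frac{u^2}{1+\epsilon_1}\le\theta .$$
At $(0,0)$ the only solution is zero. At $(0,\theta)$, the variable $\epsilon_1$ can be as large as $\theta^{2^{-k}}$. This is the classical example. It does not yet give a statistical lower bound, because at $(0,\theta)$ the data no longer determine $\epsilon_1$.

The term in $u$ repairs this. For $u>0$ and the least feasible $\theta$, the variable $\epsilon_1$ is the unique minimizer of $\epsilon^{2^k}+u^2/(1+\epsilon)$, so it has order $u^{2/(2^k-1)}$. Two data vectors at distance $O(u)$ now each determine the answer, and the answers are far apart.

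In a network, the only available constraints are function values at source points. We choose labels at three points so that every neuron of a simplest fit belongs to one of two one-parameter families. The remaining points link these families. Each suitable pair of links performs one squaring, and a long cycle in a random graph connects $\Omega(m)$ such pairs.

## 4 Main Results

Section 4.1 states the simplicity principle and the risk. Section 4.2 gives the lower bounds and Section 4.3 the upper bounds.

### 4.1 Problem formulation

Let $\mathcal B_S=\{\beta:f_\beta=f_{\beta^\star}\text{ on }S\}$, the set of minimizers of the source population loss.

**Assumption A (Simplicity).** Every $\beta\in\mathcal B_S$ has $R(\beta)\ge R(\beta^\star)$, with equality only if $f_\beta=f_{\beta^\star}$ on $T$.

We call such a $\beta^\star$ *simple*. Ge et al. (2025, Section 5) identify two parameters when they have the same complexity and the same losses on both domains. Assumption A says exactly that the class of $\beta^\star$ is the unique simplest class in $\mathcal B_S$.

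We measure difficulty in two ways. The *growth exponent* $\tau(\beta^\star)$ is the supremum of those $\tau$ for which some constant $C$ gives
$$\|f_\beta-f_{\beta^\star}\|_T\le C\,(R(\beta)-R(\beta^\star))^\tau\quad\text{for all }\beta\in\mathcal B_S\text{ with }R(\beta)\le R(\beta^\star)+1 .$$
Predictions are locally Lipschitz in $\beta$. An upper bound on $\tau(\beta^\star)$ therefore also bounds the exponent for parameter distance to the class of $\beta^\star$.

Next, let $\mathcal N_n$ be the set of simple $\beta$ with $\|f_\beta-f_{\beta^\star}\|_S\le n^{-1/2}$ and $|R(\beta)-R(\beta^\star)|\le n^{-1/2}$. The *local minimax risk* is
$$\mathfrak M_n(\beta^\star)=\inf_{\hat f}\sup_{\beta\in\mathcal N_n}\mathbb E_\beta\,\mathcal E_\beta(\hat f).$$
The estimator need not be a network, and it may know $S$, $T$ and $\mathcal N_n$.

Unless stated otherwise, constants $c,C>0$ may depend on the instance but not on $n$.

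### 4.2 Lower bounds

**Theorem 1.** Let $p,q\ge2$. Let $Q$ be a distribution on $\mathbb R^p$ with a density that is bounded below by a positive constant on some ball, and let $V\subset\mathbb R^p$ be nonempty and open. There is $c_0=c_0(Q,V)>0$ such that, for all large $m$, a set $S$ of $m$ independent draws from $Q$ has the following property with probability at least $1-e^{-c_0m}$.

There are an integer $k\ge c_0m$ and a target $T=\{x_T\}\subset V$ such that, for every $W\ge2m$, some simple $\beta^\star$ satisfies
$$\tau(\beta^\star)\le2^{-k}\qquad\text{and}\qquad \mathfrak M_n(\beta^\star)\ge c\,n^{-2/(2^k-1)}\quad\text{for all }n\ge1. \tag{1}$$

For example, $Q$ may be the mixture of Gaussian clusters around $0,e_1,e_2,e_3$ used by Ge et al. (2025), and $V$ any neighborhood of the unseen combination $(1,1,1)$.

**Theorem 2.** Let $p,q,k\ge2$. There are an explicit source of $6k+3$ points, a target point, and a network $\beta^\star$ with the following properties.

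(a) For every $W\ge8k+4$, the network $\beta^\star$, padded with zero neurons, is simple and satisfies (1).

(b) Suppose $q=2$ and $W\ge12k+9$. There is $\lambda_0>0$ such that, for all large $n$, the following holds with probability at least $c$ under $\beta^\star$. For every $\lambda\in(0,\lambda_0]$, some regularized MLE satisfies $\mathcal E_{\beta^\star}(f_{\hat\beta_\lambda})\ge c\,n^{-2^{-k}}$.

We note three consequences.

- **The network of the experiment.** For $p=q=3$ and $W=128$, take $k=15$. A source with 93 points gives $\tau\le2^{-15}$ and risk at least $c\,n^{-2/32767}$.
- **Sample complexity.** By (1), local minimax risk $\varepsilon$ requires $n\ge(c/\varepsilon)^{(2^k-1)/2}$. Extra width does not help. On the source itself, sample means already achieve the rate $1/n$.
- **The proposed extension.** Our results do not contradict the theorems of Ge et al. (2025), whose regularity assumptions fail here. They show that passing to equivalence classes cannot yield any size-independent exponent for these networks under the simplicity principle alone.

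### 4.3 Upper bounds

**Theorem 3.** Let $\beta^\star$ be simple and $\lambda=\sqrt{\log n/n}$. Put
$$D=q+(p+q+1)\min\{W,qm+2\},\qquad \tau_0=16^{-2(D+7)},\qquad\gamma=\tau_0/2.$$
If $q=1$ and $W\ge m+2$, put $\tau_0=\gamma=1/2$ instead. Then $\tau(\beta^\star)\ge\tau_0$ and $\mathfrak M_n(\beta^\star)\le Cn^{-\tau_0}$. Moreover, for large $n$ and every $\beta\in\mathcal N_n$, with probability at least $1-n^{-10}$ under $\beta$, every regularized MLE satisfies
$$\mathcal E_\beta(f_{\hat\beta_\lambda})\le C(\log n/n)^{\gamma}.$$

Fix $p,q\ge2$. By Theorems 1 and 3, the worst exponent on a typical source is $2^{-\Theta(m)}$ for wide networks. By Theorems 2 and 3, the worst exponent at width $W$ is $2^{-\Theta(W)}$. The single-output case shows that the condition $q\ge2$ cannot be removed.

## 5 Conclusion

Simplicity can identify a target prediction without making it learnable at a useful rate. For wide two-layer ReLU networks, a second output changes the worst-case exponent from at least $1/2$ to exponentially small in the size of the source.

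**Discussion on scope.** The source in Theorem 1 is typical, but the truth and the exact target point are chosen after it. We claim no slow rate for a generic truth or for the identity map. Theorem 2(b) concerns some global minimizer, which suffices to exclude a faster guarantee for all of them. The constant in $2^{-\Theta(m)}$ and the case of one input with several outputs remain open.

## References

- Aaronson, S., Lee, L. L., and Li, J. (2026). Sparsity and out-of-distribution generalization. arXiv:2603.07388.
- Basu, S. and Mohammad-Nezhad, A. (2024). Improved effective Łojasiewicz inequality and applications. *Forum Math. Sigma*. arXiv:2211.10034.
- Ben-Eliezer, I., Krivelevich, M., and Sudakov, B. (2012). Long cycles in subgraphs of (pseudo)random directed graphs. *J. Graph Theory*.
- Bertschinger, D., Hertrich, C., Jungeblut, P., Miltzow, T., and Weber, S. (2023). Training fully connected neural networks is ∃ℝ-complete. *NeurIPS*.
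- Fadili, J., Nghia, T. T. A., and Tran, T. T. T. (2023). Sharp, strong and unique minimizers for low complexity robust recovery. *Inf. Inference*. arXiv:2111.05444.
- Ge, J., Tang, S., Fan, J., Ma, C., and Jin, C. (2023). Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.
- Ge, J., Wang, A., Tang, S., and Jin, C. (2025). Principled out-of-distribution generalization via simplicity. arXiv:2505.22622.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*
- Kim, S., Mishkin, A., and Pilanci, M. (2024). Exploring the loss landscape of regularized neural networks via convex duality. arXiv:2411.07729.
- Mishkin, A. and Pilanci, M. (2023). Optimal sets and solution paths of ReLU networks. *ICML*.
- Nakhleh, J., Shenouda, J., and Nowak, R. D. (2024). The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696.
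- Pilanci, M. and Ergen, T. (2020). Neural networks are convex regularizers. *ICML*.
- Sahiner, A., Ergen, T., Pauly, J., and Pilanci, M. (2021). Vector-output ReLU neural network problems are copositive programs. *ICLR*.
- Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.*
- Wang, T. and Pang, J.-S. (1994). Global error bounds for convex quadratic inequality systems. *Optimization*.
- Yoshida, J. and Yoshida, N. (2023). Penalized estimation for non-identifiable models. arXiv:2301.09131.
- Zhou, Z. and So, A. M.-C. (2017). A unified approach to error bounds for structured convex optimization problems. *Math. Program.*

## A Proofs for Section 4

Section A.1 describes a family of simplest networks. Section A.2 proves (1) whenever the source contains a pattern that we call a chain. Sections A.3–A.5 prove the three theorems. Constants $c,C$ may change from line to line.

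We use the following *width reduction*. Multiplying a neuron $(a,w)$ by $\sqrt\mu$ multiplies both its output and its complexity by $\mu$. By Carathéodory's theorem for cones, any network can therefore be replaced by one of width at most $N+1$ that has the same $R$ and the same $N$ prescribed scalar outputs.

### A.1 A family of simplest networks

Call $o_0,o_1,o_2\in\mathbb R^p$ *anchors* if the $\tilde o_i$ are linearly independent and their inverse Gram matrix $H$ satisfies $H_{01},H_{02}<0$ and $H_{12}\le0$.

Subtract from $H_{12}$ and $H_{21}$ the largest $\omega>0$ that leaves the matrix positive semidefinite (PSD), and call the result $\Gamma$. It is singular and has negative off-diagonal entries. By Perron–Frobenius, its kernel is spanned by a positive vector $\pi$. So $\Gamma$ is the Gram matrix of vectors $\phi_0,\phi_1,\phi_2\in\mathbb R^2\subset\mathbb R^q$. The vectors $v_i=\pi_i\phi_i$ are pairwise independent and satisfy
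$$v_0+v_1+v_2=0.$$
Define $w^i\in\operatorname{span}(\tilde o_0,\tilde o_1,\tilde o_2)$ by $\langle w^i,\tilde o_j\rangle=\pi_i\delta_{ij}$. Put $\xi_i(x)=\langle w^i,\tilde x\rangle$ and $b^\star=\sum_i\phi_i$.

A network is *tight* if $b=b^\star$ and each neuron $(a,w)$ has one of the forms
$$\sqrt\mu\,(v_0,w^0),\qquad \sqrt\mu\,(v_i+rv_0,\ w^i+rw^0)\quad(i\in\{1,2\},\ r\ge0).$$
In the second case we say that the neuron has mass $\mu$ at position $r$ on *wire* $i$.

**Lemma A.1.** Every network, of any width, satisfies
$$R(\beta)\ge2\sum_i\langle\phi_i,f_\beta(o_i)\rangle-\|b^\star\|^2,$$
with equality exactly when it is tight.

*Proof.* Put $\Phi(w)=\sum_i\phi_i\langle w,\tilde o_i\rangle_+$. The left side minus the right side is
$$\|b-b^\star\|^2+\sum_j\Big(\|a_j-\Phi(w_j)\|^2+\|w_j\|^2-\|\Phi(w_j)\|^2\Big).$$
Let $\zeta=(\langle w,\tilde o_i\rangle)_i$, with positive and negative parts $\zeta_\pm$. Let $w^\perp$ be the component of $w$ orthogonal to the $\tilde o_i$. Then $\|w\|^2=\|w^\perp\|^2+\zeta^\top H\zeta$ and $\|\Phi(w)\|^2=\zeta_+^\top\Gamma\zeta_+$. Hence
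$$\|w\|^2-\|\Phi(w)\|^2=\|w^\perp\|^2+\zeta_-^\top H\zeta_--2\zeta_+^\top H\zeta_-+2\omega(\zeta_1)_+(\zeta_2)_+ .$$
All four terms are nonnegative, the third because $\zeta_+$ and $\zeta_-$ have disjoint supports. They all vanish exactly when $w^\perp=0$, $\zeta\ge0$ and $\zeta_1\zeta_2=0$. Together with $a=\Phi(w)$, this is the stated form. ∎

So if $S$ contains the anchors, the simplest networks agreeing on $S$ with a tight network are exactly the tight ones that do so.

A tight network is described by the total mass $\nu_0$ of its neurons of the first form and by two finitely supported measures $\nu_1,\nu_2$ on $[0,\infty)$. Its anchor values are
$$f(o_i)=b^\star+\pi_i\!\int(v_i+rv_0)\,d\nu_i\quad(i=1,2),\qquad f(o_0)=b^\star+\pi_0\Big(\nu_0v_0+\sum_{i=1}^2\int r(v_i+rv_0)\,d\nu_i\Big). \tag{2}$$
When $\xi_0(x)\ne0$, define $s(x)=-\xi_1(x)/\xi_0(x)$ and $t(x)=-\xi_2(x)/\xi_0(x)$. Also define
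$$g_i(r)=\int(r-r')_+(v_i+r'v_0)\,d\nu_i(r').$$
Then
$$f(x)=b^\star+|\xi_0(x)|\big(g_1(s(x))+g_2(t(x))\big)+\mathbf 1\{\xi_0(x)>0\}\sum_{i=0}^2\frac{\xi_i(x)}{\pi_i}\big(f(o_i)-b^\star\big). \tag{3}$$
For $\xi_0<0$ this is immediate. For $\xi_0>0$, apply $u_+=u+(-u)_+$ to each neuron.

We next encode a measure on one wire by a matrix. On wire $i$ we write vectors in the basis $(v_i,v_0)$, so that $v_i+rv_0$ becomes $\rho(r)=(1,r)$. For $z=(\alpha,\alpha')$, put $\alpha(z)=\alpha$ and $L_r(z)=\alpha'-r\alpha$.

Fix nodes $0=r_1<\dots<r_N$. Let $h(r)\in\mathbb R^N$ be the vector of piecewise linear hat functions at these nodes, and let $P$ be the matrix with rows $\rho(r_j)$. The *mass matrix* of a measure $\nu$ on $[0,r_N]$ is $M=\int hh^\top d\nu$. Linear interpolation is exact for $\rho$ and for $(r_j-\cdot)_+$, so
$$g(r_j)=\sum_l(r_j-r_l)_+(MP)_l,\qquad \int\rho\rho^\top d\nu=P^\top MP.$$
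We use the right sides to define the *node values* and *moments* of any symmetric tridiagonal $M$. Call such a matrix *admissible* if it is PSD and entrywise nonnegative.

For $1<j<N$, let $d_-=r_j-r_{j-1}$ and $d_+=r_{j+1}-r_j$. Let $E_j(z)$ be zero outside the rows and columns $j-1,j,j+1$, where it equals
$$\begin{pmatrix}-L_{r_j}(z)/d_-^2&L_{r_{j-1}}(z)/d_-^2&0\\ L_{r_{j-1}}(z)/d_-^2&*&-L_{r_{j+1}}(z)/d_+^2\\0&-L_{r_{j+1}}(z)/d_+^2&L_{r_j}(z)/d_+^2\end{pmatrix}. \tag{4}$$
The entry $*$ is chosen so that the middle row sums to $-(1/d_-+1/d_+)\alpha(z)$.

**Lemma A.2.**

(a) Mass matrices are admissible. Every admissible matrix is the mass matrix of a measure with at most $N$ atoms.

(b) A symmetric tridiagonal matrix is determined by its node values and its moments of orders zero and one.

(c) $E_j(z)$ has node value $z$ at $r_j$. Its other node values and its moments vanish.

(d) Suppose $\kappa_j\neq0$ and $\kappa_{j\pm1}=(1-\sigma_\pm d_\pm)\kappa_j$ with $\sigma_\pm>0$. Then
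$$\kappa^\top E_j(z)\kappa=\kappa_j^2(\sigma_++\sigma_-)\big[(\sigma_+-\sigma_-)L_{r_j}(z)-2\alpha(z)\big],$$
and $E_j(z)\kappa=0$ only if $z=0$.

*Proof.* (a) The first claim is clear. For the second, run Cholesky elimination from the first row. Each step removes $\zeta\zeta^\top$ for some $\zeta\ge0$ supported on at most two adjacent indices, and leaves an admissible matrix. Such a $\zeta$ is a multiple of some $h(r)$.

(b) The node values determine the first $N-1$ rows of $MP$, by a triangular system. The two moments give the sum of all rows. Since consecutive rows of $P$ are independent, $MP$ determines $M$ row by row.

(c) Let $\delta$ have entries $1/d_-,\,-1/d_--1/d_+,\,1/d_+$ at $j-1,j,j+1$. Multiplying out gives $E_j(z)P=\delta z^\top$. Moreover $P^\top\delta=0$ and $\sum_l(r_i-r_l)_+\delta_l=\mathbf 1\{i=j\}$.

(d) Take $\kappa_j=1$. On the three relevant indices, $\kappa=\mathbf 1-\zeta$ with $\zeta=(\sigma_-d_-,0,\sigma_+d_+)$. We have $E_j(z)\mathbf 1=\alpha(z)\delta$ and $\zeta^\top E_j(z)\zeta=(\sigma_+^2-\sigma_-^2)L_{r_j}(z)$, which gives the formula. The entries $j\pm1$ of $E_j(z)\kappa$ are $(\alpha(z)\mp\sigma_\pm L_{r_j}(z))/d_\pm$. They both vanish only if $z=0$. ∎

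### A.2 Chains

Suppose that $S$ contains three anchors and that $\xi_0\ne0$ at its other points. Suppose also that no two of these other points share a positive value of $s$, or a positive value of $t$.

The *nodes* of wire 1 are $0$ and the positive values $s(x)$. Those of wire 2 are $0$ and the positive values $t(x)$. A node of wire 1 is *pinned* if it is $0$, or if it is $s(x)$ with $t(x)\le0$. By (3), the source values determine $g_1$ at every pinned node.

A *$k$-chain* consists of distinct source points $x_1^-,x_1^+,\dots,x_k^-,x_k^+$ with $s>0$ and $t\ge1$. Write $s_i^\pm=s(x_i^\pm)$ and $t_i^\pm=t(x_i^\pm)$, and call these nodes *marked*. We require the following.

1. For each $i$, wire 1 has four consecutive nodes $\underline s_i<s_i^-<s_i^+<\overline s_i$, of which the outer two are pinned.
2. Wire 2 has disjoint sets $I_0,\dots,I_k$ of consecutive nodes, with $t_i^-$ interior to $I_{i-1}$ and $t_i^+$ interior to $I_i$. No two marked nodes of wire 2 are adjacent. The set $I_0$ begins immediately after $I_k$ ends.

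**Proposition A.3.** Suppose that $S$ has a $k$-chain with $k\ge2$, and that $s(x_T)=s_1^-$ and $t(x_T)\le0$. If $W$ is at least the total number of nodes plus two, then some simple $\beta^\star$ satisfies (1).

We first build the networks, and then prove three lemmas about them.

**The construction.** At each marked node of wire 2, choose $\sigma_\pm>1/d_\pm$ such that
$$\sigma_--\sigma_+=\frac2{t_i^++\overline s_i-1}\ \text{ at }t_i^+,\qquad\sigma_-=\sigma_+\ \text{ at }t_i^-.$$
Let $\kappa$ be a nonzero vector on the nodes of wire 2 with $\kappa_{j\pm1}=(1-\sigma_\pm d_\pm)\kappa_j$ at each marked $j$, and with all other consecutive ratios equal to $-1$. These conditions do not conflict, since marked nodes are not adjacent. The signs of $\kappa$ alternate.

Let $\zeta_j$ have entries $|\kappa_{j+1}|,|\kappa_j|$ at positions $j,j+1$, and put $K_i=\sum_{j,j+1\in I_i}\zeta_j\zeta_j^\top$. On $I_i$, this matrix is PSD, its entries next to the diagonal are positive, and its kernel is spanned by $\kappa|_{I_i}$.

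Let $\mathsf e$ and $\mathsf e'$ be the coordinate vectors of the last node of $I_k$ and the first node of $I_0$. Let $M^\star$ be the diagonal matrix on wire 1 with ones at all $\underline s_i,s_i^+,\overline s_i$ and zeros elsewhere.

If a vector has coordinates $z=(\alpha,\alpha')$ on wire 1, then its negative has coordinates $\hat z=(\alpha,\alpha-\alpha')$ on wire 2. For $z=(z_i^\pm)\in(\mathbb R^2)^{2k}$, $u\ge0$ and $\theta\in\mathbb R$, define
$$M_1(z)=M^\star+\sum_{i,\pm}E_{s_i^\pm}(z_i^\pm),$$
$$M_2(z,u,\theta)=\sum_{i=0}^kK_i+\sum_{i,\pm}E_{t_i^\pm}(\hat z_i^\pm)+\mathsf e'\mathsf e'^\top+u(\mathsf e\mathsf e'^\top+\mathsf e'\mathsf e^\top)+\theta\,\mathsf e\mathsf e^\top,$$
where each $E$ is indexed by its node. Since $L_t(\hat z)=-L_{1-t}(z)$, Lemma A.2(d) gives constants $A_i^\pm>0$ with
$$\kappa^\top E_{t_i^+}(\hat z_i^+)\kappa=A_i^+L_{\overline s_i}(z_i^+),\qquad \kappa^\top E_{t_i^-}(\hat z_i^-)\kappa=-A_i^-\alpha(z_i^-). \tag{5}$$

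Call $(z,u,\theta)$ *feasible* if $M_1(z)$ and $M_2(z,u,\theta)$ are admissible. In that case let $f_{z,u,\theta}$ be the tight network with $\nu_0=1$ and the measures given by Lemma A.2(a). Its width is at most the number of nodes plus one. The truth $\beta^\star$ is $f^\star=f_{0,0,0}$.

By Lemma A.2(c), $z$ changes no moments, and its contributions to $g_1(s_i^\pm)+g_2(t_i^\pm)$ cancel. So (2) and (3) show that $f_{z,u,\theta}-f^\star$ on $S$ is a linear function of $(u,\theta)$ alone. They also give, in the coordinates of wire 1,
$$f_{z,u,\theta}(x_T)-f^\star(x_T)=|\xi_0(x_T)|\,z_1^-+\text{a linear function of }(u,\theta). \tag{6}$$

The first lemma shows that $z$ accounts for all the ambiguity that matters.

**Lemma A.4.** If a tight network $f'$ agrees with $f=f_{z,u,\theta}$ on $S$, then $f'(x_T)=f_{z',u,\theta}(x_T)$ for some feasible $(z',u,\theta)$.

*Proof.* By (2), $\nu_i'$ and $\nu_i$ have the same moments of orders zero and one. By (3), $g_1'(s(x))+g_2'(t(x))=g_1(s(x))+g_2(t(x))$ at every non-anchor source point. For $a<a'$ we have the identities
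$$\big((a'-r)(r-a)\big)_+=(a'-r)_+(r-a)-(a-r)_+(r-a'),\qquad (r-a)_+=(a-r)_++r-a.$$
By the first, if $g_i'=g_i$ at $a$ and $a'$ and $\nu_i$ has no mass in $(a,a')$, then neither does $\nu_i'$. Both functions are then affine on $[a,a']$, so they agree there. The second identity gives the same conclusion on $(a,\infty)$, where the two slopes agree because the moments do.

Apply this on wire 1 between consecutive pinned nodes that enclose no marked node, and after the last pinned node. The form of $M_1(z)$ shows that $\nu_1$ has no mass in these intervals. So $g_1'=g_1$ at every unmarked node. It follows that $g_2'=g_2$ at every unmarked node, including the last. In particular neither $\nu_i'$ has mass beyond its last node.

Put $z_i'^\pm=z_i^\pm+(g_1'-g_1)(s_i^\pm)$. By Lemma A.2(b,c), the mass matrices of $f'$ are $M_1(z')$ and $M_2(z',u,\theta)$, so $(z',u,\theta)$ is feasible. Now use (3). ∎

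Let $\mathcal K$ be the set of $(z,\eta)$ for which $M_1(z)$ is admissible and the principal blocks of $M_2(z,0,\eta)$ on $I_1,\dots,I_k$ are PSD. It is closed and convex and contains $(0,0)$. The next lemma is the repeated squaring.

**Lemma A.5.** (a) The only point of $\mathcal K$ with $\eta\le0$ is $(0,0)$.

(b) There are $c_1,C_1>0$ such that, for all small $\epsilon>0$, $\mathcal K$ contains a point with $\|z\|=O(\epsilon)$, $\alpha(z_1^-)=-c_1\epsilon$ and $\eta=C_1\epsilon^{2^k}$.

*Proof.* (a) The entry of $M_1(z)$ between $s_i^+$ and $\overline s_i$ is nonnegative, so $L_{\overline s_i}(z_i^+)\le0$ for every $i$.

By (5), the quadratic form of the block $I_k$ at $\kappa$ is $A_k^+L_{\overline s_k}(z_k^+)+\eta\langle\kappa,\mathsf e\rangle^2$. Both terms are nonpositive and the block is PSD. So $\eta=0$ and the block annihilates $\kappa$. Lemma A.2(d) gives $z_k^+=0$.

Suppose $z_i^+=0$. Row $s_i^-$ of $M_1(z)$ is then the middle row of (4) for $z_i^-$. Its sum is nonnegative, so $\alpha(z_i^-)\le0$. Its off-diagonal entries give $L_{\underline s_i}(z_i^-)\ge0\ge L_{s_i^+}(z_i^-)$. The first of these numbers minus the second is $(s_i^+-\underline s_i)\alpha(z_i^-)\le0$. So both vanish, and $z_i^-=0$.

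If $i>1$, the block $I_{i-1}$ now involves only $z_{i-1}^+$, and the argument used for $I_k$ gives $z_{i-1}^+=0$. Downward induction proves (a).

(b) Let $\epsilon_1=\epsilon$ and $\epsilon_{i+1}=C_0\epsilon_i^2$, with $C_0$ chosen below. Set $\eta=\epsilon_{k+1}=C_0^{2^k-1}\epsilon^{2^k}$ and
$$z_i^+=\epsilon_i\rho(\overline s_i),\qquad z_i^-=-c_i\epsilon_i\rho(\underline s_i),\qquad c_i=\frac{\overline s_i-s_i^-}{s_i^+-\underline s_i}.$$
By (4), $M_1(z)$ is diagonal. Its entry at $s_i^-$ is the row sum $c_i\epsilon_i(1/d_-+1/d_+)+\epsilon_i/d_+>0$. Its other nonzero entries are $1+O(\epsilon)$. So it is admissible.

Take $\epsilon\le1/C_0$, so that $\epsilon_{i+1}\le\epsilon_i$. For $1\le i\le k$, the block $I_i$ is $K_i+\Delta_i$ with $\|\Delta_i\|\le C\epsilon_i$. By (5), $\kappa^\top\Delta_i\kappa\ge c\,\epsilon_{i+1}$. Here $c$ and $C$ do not depend on $C_0$.

Normalize $\kappa$ on $I_i$, and let $g$ be the least positive eigenvalue of $K_i$. If $\|\Delta_i\|\le g/2$ and $\zeta\perp\kappa$, then
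$$(\kappa+\zeta)^\top(K_i+\Delta_i)(\kappa+\zeta)\ge\kappa^\top\Delta_i\kappa-2\|\Delta_i\|\|\zeta\|+\tfrac g2\|\zeta\|^2\ge\kappa^\top\Delta_i\kappa-\tfrac2g\|\Delta_i\|^2 .$$
For large $C_0$ and then small $\epsilon$, this is nonnegative for every $i$. So all the blocks are PSD. ∎

Part (a) implies that
$$\sup\{\|z\|:(z,\eta)\in\mathcal K,\ \eta\le\theta\}\to0\quad\text{as }\theta\downarrow0. \tag{7}$$
Otherwise we could scale a sequence of such points toward the origin until $\|z\|$ is a fixed positive number, and a limit point would contradict (a).

We now break ties, as in Section 3.

**Lemma A.6.** For every small $u>0$ there is $\theta_u\in[0,Cu^2]$ such that feasible triples $(z,u,\theta_u)$ exist, they all have the same $z_1^-$, and $\|z_1^-\|\ge c\,u^{2/(2^k-1)}$.

*Proof.* The matrix $B=K_0+\mathsf e'\mathsf e'^\top$ is positive definite on $I_0$, and $B^{-1}\mathsf e'=\kappa|_{I_0}/\langle\kappa,\mathsf e'\rangle$. For small $\zeta\in\mathbb R^2$, write $E=E_{t_1^-}(\hat\zeta)$ and
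$$\psi(\zeta)=\mathsf e'^\top(B+E)^{-1}\mathsf e'.$$
Expanding the inverse and using (5),
$$\psi(\zeta)=\psi(0)+\frac{A_1^-\alpha(\zeta)+(E\kappa)^\top B^{-1}(E\kappa)}{\langle\kappa,\mathsf e'\rangle^2}+O(\|\zeta\|^3).$$
The quadratic term is positive definite by Lemma A.2(d). So $\psi$ is strictly convex near $0$.

For small $z$, the off-diagonal entries of $M_2$ are nonnegative. Taking the Schur complement of the block $I_0$ therefore gives, for small $z$,
$$(z,u,\theta)\text{ is feasible}\iff\big(z,\ \theta-u^2\psi(z_1^-)\big)\in\mathcal K. \tag{8}$$

Every feasible triple has $(z,\theta)\in\mathcal K$. By (7), the feasible pairs $(z,\theta)$ with $\theta\le u^2\psi(0)$ form a compact set on which $z$ is small. This set contains $(0,u^2\psi(0))$. Let $\theta_u\ge0$ be the least $\theta$ in it.

Suppose that two feasible triples at $\theta_u$ had different $z_1^-$. Average the two points of $\mathcal K$ given by (8). By strict convexity of $\psi$, the average yields a feasible triple with $\theta<\theta_u$, a contradiction.

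Finally, by (8) and both parts of Lemma A.5, the common value $z_1^-$ satisfies
$$u^2\psi(z_1^-)\le\theta_u\le C_1\epsilon^{2^k}+u^2(\psi(0)-c\epsilon)$$
for every small $\epsilon$. Take $\epsilon$ to be a small multiple of $u^{2/(2^k-1)}$. Then $\psi(z_1^-)\le\psi(0)-c\epsilon/2$. Since $\psi$ is Lipschitz near $0$, the bound on $\|z_1^-\|$ follows. ∎

*Proof of Proposition A.3.* The network $f^\star$ is simple by Lemmas A.1, A.4 and A.5(a).

Let $\chi$ be the neuron of unit mass at the last node of $I_k$. For $(z,\eta)$ as in Lemma A.5(b), the triple $(z,0,\eta)$ is feasible by (8). Using (6),
$$f_{z,0,\eta}=f^\star+\eta\chi\ \text{ on }S,\qquad\|f_{z,0,\eta}(x_T)-f^\star(x_T)\|\ge c\,\eta^{2^{-k}}. \tag{9}$$
Add one neuron computing $-\eta\chi$. The result lies in $\mathcal B_S$. By Lemma A.1 its complexity is $R(\beta^\star)+O(\eta)$, and its target error is still at least $c\,\eta^{2^{-k}}$. So $\tau(\beta^\star)\le2^{-k}$.

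Next let $f_u=f_{z,u,\theta_u}$. It is simple by Lemmas A.1, A.4 and A.6. Its source values and its complexity are within $O(u)$ of those of $f^\star$. So it belongs to $\mathcal N_n$ when $u$ is a small multiple of $n^{-1/2}$. By (6), Lemma A.6 and $k\ge2$,
$$\Delta:=\|f_u(x_T)-f^\star(x_T)\|\ge c\,u^{2/(2^k-1)}.$$
The Kullback–Leibler divergence between the two sample laws is $\frac n2\|f_u-f^\star\|_S^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. By Le Cam's two-point argument, every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of them. Hence $\mathfrak M_n(\beta^\star)\ge\Delta^2/32$. ∎

### A.3 Proof of Theorem 1

There are at most $2m-4$ nodes. So it suffices to find anchors, a long chain and a suitable target.

**Step 1: anchors.** Let $U$ be an open ball on which the density is bounded below, with center $x_c$. Choose $x^\circ\in V\setminus\{x_c\}$ and a three-dimensional subspace containing $\tilde x_c$ and $\tilde x^\circ$. On its unit sphere, take a small equilateral triangle centered at the direction of $\tilde x_c$. Rescale the vertices to have last coordinate one.

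This gives three points of $U$ whose inverse Gram matrix has negative off-diagonal entries, so they are anchors in any order. The cone of the vertices contains neither $\tilde x^\circ$ nor $-\tilde x^\circ$, so the numbers $\xi_i(x^\circ)$ take both signs. Move $x^\circ$ slightly so that none vanishes. Label the anchors so that $\xi_1(x^\circ)$ has the sign opposite to the other two. Then $s^\circ:=s(x^\circ)>0>t(x^\circ)$.

The map $x\mapsto[\xi_0:\xi_1:\xi_2]$ into the projective plane is a submersion wherever it is defined, and it sends $o_2$ to $[0:0:1]$. So for some large $t^\circ>2$, the ball $U$ contains points with $(s,t)=(s^\circ,t^\circ)$ and $(s,t)=(s^\circ,-t^\circ)$.

After normalizing $\pi$, the affine functions $\xi_i$ depend continuously on the anchors. By the inverse function theorem with parameters, there are neighborhoods $U_i\subset U$ of the anchors and intervals $J\subset(0,\infty)$, $J_+\subset(1,\infty)$, $J_-\subset(-\infty,0)$ such that every triple in $U_0\times U_1\times U_2$ consists of anchors and satisfies:

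- under $Q$, the pair $(s,t)$ has density at least a fixed $c>0$ on $J\times(J_+\cup J_-)$;
- every value of $s$ in $J$ is attained at a point of $V$ with $t<0$.

The sample meets all three neighborhoods except with probability $3e^{-cm}$. The distinctness conditions of Section A.2 hold almost surely.

Condition on one such triple of sample points. We show that the other $m-3$ points contain a chain of length at least $cm$, except with probability $Ce^{-cm}$. A union bound over the at most $m^3$ triples then finishes the proof. We may replace these points by a Poisson process of intensity $(m-3)Q$, since conditioning on its size multiplies the failure probability by $O(\sqrt m)$.

**Step 2: a random graph.** Let $h=\lfloor\varepsilon m\rfloor$ for a small constant $\varepsilon$. Split $J_+$ into $16h$ equal *bins*, and each bin into six equal parts. Call a bin *full* if its parts 1, 3, 4 and 6 each contain a node of wire 2. Bins are full independently, each with probability at least $1-4e^{-c/\varepsilon}\ge3/4$. By Hoeffding's inequality, at least $8h$ bins are full, except with probability $e^{-2h}$.

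Split $J$ into $m$ equal *slots*. Draw an arc from bin $B$ to bin $B'$ if some slot contains the $s$-values of exactly four points, and these points, in increasing order of $s$, have
$$t<0,\qquad t\in\text{part 5 of }B,\qquad t\in\text{part 2 of }B',\qquad t<0.$$

At least $m/2$ slots have $Q$-probability at most $2/m$. Fix one of them, and fix two disjoint families of $h$ bins. Ask for one point in each quarter of the slot, with $t$ lying respectively in $J_-$, in a fifth part from the first family, in a second part from the second family, and in $J_-$. Ask also for no other point in the slot.

Each of the four regions has Poisson intensity at least $c$, independently of $\varepsilon$, and the whole slot has intensity at most $2$. So this event has probability at least $c_2:=c^4e^{-2}$. Slots are independent. Hence, except with probability $2^{32h}e^{-c_2m/2}$, there is an arc from every family of $h$ bins to every disjoint family of $h$ bins. For small $\varepsilon$ this probability is exponentially small.

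**Step 3: a long cycle.** We use the depth-first search argument of Ben-Eliezer et al. (2012) on the full bins. At some time in the search, the finished and the unvisited vertices are equally numerous. No arc goes from the former to the latter, so each set has fewer than $h$ elements. The stack is then a directed path on more than $6h$ vertices. An arc from its last $h$ vertices to its first $h$ closes a cycle
$$B_0\to B_1\to\dots\to B_k=B_0,\qquad k\ge4h.$$

Let $x_i^-,x_i^+$ be the middle two points of a slot producing the $i$th arc. Different arcs come from different slots. For $1\le i<k$, let $I_i$ consist of the nodes in $B_i$. Let $I_k$ consist of the nodes in parts 1–3 of $B_0$, and $I_0$ of those in parts 4–6.

The bins are full, so this is a $k$-chain. Step 1 supplies $x_T\in V$ with $s(x_T)=s_1^-$ and $t(x_T)<0$. Proposition A.3 applies. ∎

### A.4 Proof of Theorem 2

**Part (a).** Take the anchors $0,e_1,e_2$. Then
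$$H=\begin{pmatrix}3&-1&-1\\-1&1&0\\-1&0&1\end{pmatrix},\qquad\omega=\tfrac13,\qquad\pi=(2,3,3),\qquad \xi(x)=\big(2(1-x_1-x_2),\,3x_1,\,3x_2\big).$$
For integers $j,l\ge0$, not both zero, put
$$x(j,l)=\frac{4(je_1+le_2)}{4(j+l)-3}.$$
This point has $(s,t)=(2j,2l)$ and $\xi_0<0$. The chain is
$$x_i^+=x(3i-1,5i-4)\ \ (1\le i\le k),\qquad x_i^-=x(3i-2,5i-7)\ \ (2\le i\le k),\qquad x_1^-=x(1,5k-1).$$
Add the $k$ points $x(3i,0)$ for $1\le i\le k$. Also add $x(0,l)$ for each of the $3k$ indices $l\in\{1,\dots,5k\}$ not used by the chain. With the anchors, this makes $6k+3$ points and $8k+2$ nodes.

In terms of the index $l$, take $I_i=\{5i-5,\dots,5i-1\}$ for $1\le i<k$, together with $I_k=\{5k-5,5k-4,5k-3\}$ and $I_0=\{5k-2,5k-1,5k\}$. The chain conditions hold. Apply Proposition A.3 with $x_T=x(1,0)=4e_1$.

**Part (b).** We construct an exact minimizer in three steps.

*Step 1: shrinking the anchor values.* We claim that for all small $\epsilon_0,\epsilon_1,\epsilon_2\ge0$, some tight network equals $f^\star(o_i)-\epsilon_i\phi_i$ at each anchor and equals $f^\star$ on the rest of $S\cup T$.

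The truth has an atom at the last node of each wire. On wire 2 this holds because the block $I_0$ is positive definite. Replace this atom on wire $i$, of mass $\mu$ at $r$, by mass $\mu-\epsilon$ at $r\mu/(\mu-\epsilon)$. This preserves the first moment and all node values. Reduce $\nu_0$ by the increase in the second moment. By (2) and (3), the only value on $S\cup T$ that changes is $f(o_i)$, by $-\epsilon\pi_iv_i$. Reducing $\nu_0$ further changes only $f(o_0)$, in the direction $-v_0$. This proves the claim.

*Step 2: the noise.* Let $\mathcal F$ be the convex cone of vectors $(f-b^\star)|_S$ with $f$ tight, and let $\mathcal H$ be its span. Let $O_\vartheta$ be the rotation of $\mathbb R^2$ by $\vartheta$, and write $\mathsf J=O_{\pi/2}$.

If $(\zeta_x)_{x\in S}$ is orthogonal to $\mathcal H$, then
$$\sum_{x\in S}\langle\zeta_x,v_i+rv_0\rangle\,(\xi_i(x)+r\xi_0(x))_+=0\qquad(r\ge0,\ i=1,2).$$
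Each non-anchor $x$ has a positive node of its own. Comparing the polynomial pieces on its two sides gives $\zeta_x=0$. What remains is $\langle\pi_i\zeta_{o_i}+r\pi_0\zeta_{o_0},v_i+rv_0\rangle\equiv0$ for $i=1,2$. This forces $(\zeta_{o_i})_i$ to be a multiple of $(\mathsf J\phi_i)_i$. On the other hand,
$$\sum_i\langle\mathsf J\phi_i,\mathsf Jf^\star(o_i)\rangle=\|b^\star\|^2+\sum_j\|a_j^\star\|^2>0.$$
So the map $(\vartheta,h)\mapsto O_\vartheta(f^\star|_S+h)$ from $\mathbb R\times\mathcal H$ to $(\mathbb R^2)^S$ is a submersion at the origin.

Fix $h_0$ in the relative interior of $\mathcal F$, and put $\delta=n^{-1/2}$. For a small constant $\varepsilon$ and large $n$, the image of $\{|\vartheta|\le\varepsilon\delta,\ \|h-\delta h_0\|_S\le\varepsilon\delta\}$ contains a ball of radius $c\delta$ within distance $C\delta$ of $f^\star|_S$.

Let $n_x$ and $\bar y_x$ be the sample count and mean response at $x$. Given the counts, the $\bar y_x$ are independent with laws $N(f^\star(x),I_2/n_x)$. So with probability at least $c$, all $n_x\ge n/(2m)$ and $\bar y$ lies in this ball. If $\varepsilon$ and $\eta_0>0$ are small enough, then on this event
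$$O_\vartheta^{-1}\bar y=f^\star+\eta_0\delta\chi+h'\ \text{ on }S,\qquad h'\in\mathcal F,\qquad|\vartheta|+\|h'\|_S=O(\delta).$$
Tight neurons realizing $h'$ have total complexity $2\sum_i\langle\phi_i,h'(o_i)\rangle=O(\delta)$. So they contribute $O(\delta)$ at $x_T$.

*Step 3: the minimizer.* Let $f_1$ be the network in (9) with $\eta=2\eta_0\delta$. Let $f_2$ be the network of Step 1 with $\epsilon_i=4\lambda n/n_{o_i}\le8m\lambda$, which exists for $\lambda\le\lambda_0$. Then $f=\frac12(f_1+f_2)+h'$ is tight. For the rotated labels, the weighted residual $\frac{n_x}n(O_\vartheta^{-1}\bar y_x-f(x))$ equals $2\lambda\phi_i$ at $o_i$ and zero elsewhere.

So $f$ minimizes $\ell_n+2\lambda\sum_i\langle\phi_i,f(o_i)\rangle$ over all functions. By Lemma A.1 it also minimizes $R-2\sum_i\langle\phi_i,f(o_i)\rangle$. Hence it minimizes $\ell_n+\lambda R$ for the rotated labels.

Rotating the outputs preserves $R$, so $O_\vartheta f$ is a minimizer for the actual labels. By (9), its error at $x_T$ is at least $c\,\delta^{2^{-k}}-O(\delta)$. Width reduction gives a minimizer with the same values on $S\cup T$ and width at most $2m+3=12k+9$. ∎

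### A.5 Proof of Theorem 3

Write $f^\star=f_{\beta^\star}$, $R^\star=R(\beta^\star)$ and $F(\beta)=\|f_\beta-f^\star\|_S+(R(\beta)-R^\star)_+$. We first prove that
$$\|f_\beta-f^\star\|_T\le C\,F(\beta)^{\tau_0}\qquad\text{whenever }R(\beta)\le R^\star+1. \tag{10}$$

**The general case.** We use the following theorem of Basu and Mohammad-Nezhad (2024, Theorem 1 of the arXiv version). Let $A\subset\mathbb R^D$ be compact, and let $F_1,F_2$ be continuous on $A$ with $F_1^{-1}(0)\subset F_2^{-1}(0)$. Suppose that $A$ and both graphs are defined by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$. Then $|F_2|^N\le C|F_1|$ on $A$ for some $N\le(8d)^{2(D+7)}$.

Let $A$ be the set of networks of width $\min\{W,qm+2\}$ with $R\le R^\star+1$. Let $F_1$ be the maximum of $(R-R^\star)_+$ and the absolute coordinate errors on $S$. Let $F_2$ be the largest absolute coordinate error on $T$. After splitting by activation patterns, we can take $d=2$. Assumption A gives the inclusion of zero sets. This proves (10) at that width. For larger $W$, apply width reduction to the source values and one target coordinate at a time.

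**One output.** Let $q=1$ and $W\ge m+2$. By width reduction, Assumption A holds among networks of all widths. The least complexity needed to interpolate given values on $S$ is a finite convex function of those values. Let $2\phi$ be a subgradient at $f^\star|_S$. Then
$$G(\beta):=R(\beta)-R^\star-2\sum_{x\in S}\phi_x\big(f_\beta(x)-f^\star(x)\big)\ge0. \tag{11}$$
Put $\Phi(w)=\sum_x\phi_x\langle w,\tilde x\rangle_+$ and $d(a,w)=a^2+\|w\|^2-2a\Phi(w)$. Up to an additive constant,
$$G=\Big(b-\sum_x\phi_x\Big)^2+\sum_jd(a_j,w_j).$$
Homogeneity and (11) force $d\ge0$. Since $\min G=0$, the constant is zero.

The hyperplanes $\tilde x^\perp$, $x\in S$, cut out finitely many closed cones, and $\Phi$ is linear on each. Fix a cone and a sign $\varsigma$. Let $v$ be the projection onto the cone of the gradient of $\varsigma\Phi$ there. For $w$ in the cone, $\varsigma\Phi(w)\le\langle v,w\rangle$, with equality at $w=v$. So for $a=\varsigma|a|$,
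$$d(a,w)\ge\big\|w-|a|v\big\|^2+a^2(1-\|v\|^2),\qquad 1-\|v\|^2=d(\varsigma,v)\ge0.$$
If $\|v\|=1$, replace the neuron by $|a|(\varsigma,v)$. If $\|v\|<1$, delete it; in this case $a^2+\|w\|^2\le C\,d(a,w)$. Also replace $b$ by $\sum_x\phi_x$. By Cauchy–Schwarz, these changes move $f_\beta$ by $O(\sqrt G)$ on $S\cup T$.

The new network has $G=0$ and is described by a vector $\mu\ge0$ of masses on a fixed finite list of neurons. The vectors $\mu$ that fit $f^\star$ on $S$ form a polyhedron. It is nonempty, as we see by applying the procedure to $\beta^\star$. Each of its points has $R=R^\star$, and so agrees with $f^\star$ on $T$.

By Hoffman's bound (1952), the distance from any $\mu\ge0$ to a nonempty polyhedron $\{\mu\ge0:A\mu=y\}$ is at most $C\|A\mu-y\|$. Hence $\|f_\beta-f^\star\|_T\le C(\sqrt G+\|f_\beta-f^\star\|_S)$. Since $G\le CF$, this gives (10) with $\tau_0=1/2$.

**Statistical consequences.** Inequality (10) gives $\tau(\beta^\star)\ge\tau_0$. It also gives $\|f_\beta-f^\star\|_T^2\le Cn^{-\tau_0}$ on $\mathcal N_n$, and hence the bound on $\mathfrak M_n$.

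Under any $\beta\in\mathcal N_n$, binomial and Gaussian tail bounds give $n_x\ge n/(2m)$ for all $x$ and $\|\bar y-f^\star\|_S\le C\lambda$, with probability at least $1-n^{-10}$. On this event, comparing the objective at $\hat\beta_\lambda$ and at $\beta^\star$ gives
$$c\,\|f_{\hat\beta_\lambda}-f^\star\|_S^2+\lambda\big(R(\hat\beta_\lambda)-R^\star\big)\le C\lambda^2 .$$
So $R(\hat\beta_\lambda)\le R^\star+C\lambda$. Since $R\ge0$, we also get $F(\hat\beta_\lambda)\le C\sqrt\lambda$.

With one output and $W\ge m+2$, inequality (11) gives $R(\hat\beta_\lambda)-R^\star\ge-C\|f_{\hat\beta_\lambda}-f^\star\|_S$. This improves the bound to $F(\hat\beta_\lambda)\le C\lambda$. In both cases, (10) and the triangle inequality complete the proof. ∎
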